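# Pairwise comparisons in dynamic spectral ranking without symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf A$ be a positive matrix of order $n$ with $b$-bit integer entries, not necessarily symmetric, whose entries change one at a time. We prove that comparing two elements of its principal eigenvector, to relative precision $2^{-b}$, has the same amortized complexity as maintaining the inverse of a well-conditioned M-matrix, up to a factor $n^{\delta}\,\mathrm{poly}(b)$ for any fixed $\delta>0$. Both reductions are deterministic. Known data structures for the inverse then give $n^{1.41}\mathrm{poly}(b)$ time per update and comparison, or $n^{1.53}\mathrm{poly}(b)$ per update with $O(1)$ per comparison. Update times are amortized over at least $n$ updates. The bounds extend to irreducible nonnegative matrices whose left and right principal eigenvectors have element ratios at most $2^b$.

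*Keywords:* Spectral ranking; Perron vector; Dynamic algorithm; M-matrix

## 1. Introduction

Spectral ranking scores the nodes of a network by the principal eigenvector (**PE**) of a nonnegative matrix [1]. The matrix is symmetric in HITS [2], but not in citation analysis or in the ranking of tournaments [3]. Tang and Li [4] proposed to compare two elements of **PE** without computing the vector, with the aim of ranking large datasets in real time. Their rule takes $O(1)$ time once $\mathbf A$ and $\mathbf A^2$ are stored, and its guarantee concerns Erdős–Rényi graphs. It is natural to ask what comparisons cost when the graph is directed, is chosen by an adversary, and keeps changing.

One can recompute **PE** after every change. For well-conditioned eigenvectors this takes time nearly linear in the number of edges [5], which is about $n^2$ on dense graphs. Faster updates are known when the eigenvalue is fixed in advance, as in PageRank. The scores then solve a linear system, and a matrix inverse can be maintained in $O(n^{1.407})$ operations per change [6,7], also in finite precision [8].

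Less is known when the eigenvalue moves. For symmetric matrices, [6,7] maintain it to error $\epsilon$ at a cost polynomial in $1/\epsilon$. So does [9], for decreasing updates of positive semidefinite matrices. This dependence is costly for ranking, since among $n$ scores of similar size some differ by a relative amount $O(1/n)$. The characteristic polynomial of a generic matrix can be maintained in about $n^2$ field operations [10], recently improved to $O(n^{1.58})$ [11]. Over the integers, however, that polynomial can occupy $\Omega(n^2)$ bits.

This paper shows that the moving eigenvalue costs almost nothing. For positive matrices with $b$-bit entries, each change can be handled by $n^\delta\mathrm{poly}(b)$ amortized operations on linear systems of PageRank type. Conversely, pairwise comparisons alone can simulate such systems. To our knowledge, this gives the first subquadratic update time for the **PE** of a nonsymmetric matrix with polylogarithmic dependence on the accuracy.

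Several ingredients have precedents. Decomposing walks at their visits to a small set underlies Meyer's Perron complement [12]. Saha et al. [13] lower the spectral radius by greedily hitting walks, and our threshold scans follow [14]. Periodic rebuilding at several scales is standard. The new steps are a network in which the eigenvalue parameter can be changed by a sparse update (Lemma 2), and an exchange lemma that takes the place of eigenvalue interlacing (Lemma 4).

## 2. Motivation from the 2-D case

We first fix notation and one lemma, and then explain the idea on two nodes.

Unless stated otherwise, $\mathbf A=(a_{uv})$ has integer entries in $[1,2^b]$, where $n\ge2$ and $b\ge\log_2 n$. Its spectral radius is $\rho(\mathbf A)$. We write **PE** for its positive right eigenvector with sum one. Fix an integer $L\ge1$. Increasing $b$ if necessary, assume $b\ge L+10$, and put
$$\Gamma=4^b,\qquad \varepsilon=2^{-10b},\qquad p=60b .$$
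The notation $\tilde O$ hides a polynomial in $b$ whose degree may depend on $L$.

For $X\subsetneq[n]$, let $\mathbf A_X$ be $\mathbf A$ with the rows and columns in $X$ deleted, and let $r(X)=1/\rho(\mathbf A_X)$. Set $r([n])=2$ and $r=r(\emptyset)$.

A walk $\gamma=(v_1,\dots,v_m)$ has $|\gamma|=m\ge1$ positions and weight $a(\gamma)=\prod_{j<m}a_{v_jv_{j+1}}$. Define
$$f_X(w)=\sum_{\gamma\text{ avoids }X}a(\gamma)w^{|\gamma|},\qquad x_v(w)=\sum_{\gamma\text{ starts at }v}a(\gamma)w^{|\gamma|},$$
$$\Phi_X(w)=(2-w)^{-p-1}+\sum_{\gamma\text{ avoids }X}a(\gamma)\binom{|\gamma|}{p}w^{|\gamma|-p}.\tag{1}$$
The first term of (1) only serves to cover the case $X=[n]$. The vector $\mathbf x(w)=(w^{-1}\mathbf I-\mathbf A)^{-1}\mathbf 1$ is the Laplace transform of $e^{t\mathbf A}\mathbf 1$, which is, up to scaling, a trajectory of the differential system in [4].

**Lemma 1** (see proof in Appendix).

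*(i) The function $r(X)$ is nondecreasing in $X$. For $X\ne[n]$ we have $\Gamma^{-1}\le r(X)\le1$, and every row sum of $\mathbf A_X^m$ is within a factor $2^b$ of $r(X)^{-m}$. Any two elements of* **PE** *are within a factor $2^b$.*

*(ii) For $0\le w<r(X)$,*
$$f_X(w)\le\frac{\Gamma}{r(X)-w},\qquad \Gamma^{-3}\le\Phi_X(w)\,(r(X)-w)^{p+1}\le\Gamma^3.\tag{2}$$

*(iii) For $0<w<r$, the ratio $x_v(w)/f_\emptyset(w)$ is within a factor $1+2^{7b}(r-w)$ of $\mathrm{PE}_v$.*

By (iii), ranking amounts to solving a linear system at some $w$ just below $r$. The difficulty is that $r$ moves after each change, and moving $w$ alters the system at all $n$ nodes.

Now take $n=2$, and suppose that node 1 is expensive to alter. A stay of a walk at node 1 contributes $\sum_{m\ge1}a_{11}^{m-1}w^m$. Write $w=d_0+d_1$, where $d_0$ consists of the leading binary digits of $w$, and expand $w^m$. Each position then chooses a factor $d_0$ or $d_1$. Node 1 can apply the factors $d_0$ and merely *count* the factors $d_1$, leaving node 2 to apply them when the walk arrives there. Counts of $q$ or more contribute at most
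$$2^{-q}\sum_{m\ge1}a_{11}^{m-1}(w+d_1)^m .$$
A small counter therefore suffices if $w+d_1$ stays below $1/a_{11}=r(\{2\})$. In that case $d_1$ can be changed without touching node 1.

In general, node 2 becomes a small set $S$, which must be chosen so that a known lower bound on $r(S)$ stays ahead of $r$. Interlacing gives no help here: deleting one edge of a directed cycle moves all its eigenvalues from the unit circle to zero.

Section 3 solves this problem with nested sets. Section 4 proves the converse reduction, Section 5 derives running times and extensions, and Section 6 concludes.

## 3. Determining the sign of $(\mathrm{PE}_i-\mathrm{PE}_j)$ in general cases

We compare two problems. In both, an *update* changes one entry of the matrix.

- **Rank$(n,b)$.** Maintain $\mathbf A$ with integer entries in $[1,2^b]$. A *score query* returns $\rho(\mathbf A)$, or a requested $\mathrm{PE}_i$, with relative error at most $2^{-b}$. A *comparison* of $i$ and $j$ returns one of them whose score is at least $1-2^{-b}$ times the other's.
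- **Inv$(N,\beta)$.** Maintain a nonnegative matrix $\mathbf B$ of order $N\le2^\beta$, whose entries are multiples of $2^{-\beta}$. It is promised that at all times $\rho(\mathbf B)<1$ and all entries of $(\mathbf I-\mathbf B)^{-1}$ are at most $2^\beta$. A *query* returns one entry of $(\mathbf I-\mathbf B)^{-1}$ with additive error at most $2^{-\beta}$.

The promise is what we mean by calling $\mathbf I-\mathbf B$ a well-conditioned M-matrix.

**Theorem 1.** *Fix $\delta>0$ and let $L=\lceil2/\delta\rceil$.*

*(a) Rank$(n,b)$ reduces deterministically to $\tilde O(1)$ instances of Inv$(N,\beta)$ with $N=\tilde O(n)$ and $\beta=\tilde O(1)$. Initialization and any $t$ updates use $\tilde O((n+t)n^\delta)$ operations on these instances. A score query or a comparison uses $\tilde O(1)$ queries and no updates. The remaining work is $\tilde O(n^2)$ initially and $\tilde O(1)$ per operation.*

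*(b) Inv$(N,\beta)$ reduces deterministically to one instance of Rank$(N+2,O(\beta))$. Each operation uses $O(\beta)$ updates and comparisons, and no score queries.*

This section proves (a). A comparison follows from two score queries with two more bits of precision, so we treat score queries. *Cost* means the number of operations on the instances of Inv.

### 3.1. Changing $w$ by sparse updates

A *hierarchy of height* $\ell\le L$ consists of sets $[n]=S_0\supseteq\dots\supseteq S_\ell$ and multiples $1=c_0\ge\dots\ge c_\ell\ge0$ of $\varepsilon$ such that
$$c_i+\varepsilon\le r(S_i)\qquad(0\le i\le\ell).\tag{3}$$
A *probe* is a pair $(X,w)$, where $X\subseteq S_\ell$ and $w$ is a multiple of $\varepsilon$ with $0\le w\le\min(c_\ell,\,r(X)-\varepsilon)$.

**Lemma 2.** *With $\tilde O(1)$ instances of Inv$(\tilde O(n),\tilde O(1))$ one can support the following operations on a hierarchy of current height $\ell$. When no probe is open, one can:*

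1. *cut the hierarchy to height $j$, at cost $\tilde O(|S_j|)$;*
2. *append a level $(S_{\ell+1},c_{\ell+1})$, at cost $\tilde O(|S_\ell|)$;*
3. *insert a node $u$ into every $S_i$ and then change an entry $a_{uv}$, at cost $\tilde O(1)$;*
4. *open a probe, and later close it, at cost $\tilde O(|S_\ell|)$.*

*While $(X,w)$ is open, passing to a probe that differs from it in one element of $X$ costs $\tilde O(1)$. Moreover, $\tilde O(1)$ queries give $f_X(w)$, $\Phi_X(w)$ or, if $X=\emptyset$, any $x_v(w)$, with additive error at most $\varepsilon^22^{-p}$.*

**Proof.** *The network.* Use colours $0,\dots,L+1$ and counter vectors $\mathbf e\in\{0,\dots,q\}^{L+2}$, where $q\ge p$ is of order $b^2$ and is fixed below. The network has a source, a sink for each $\mathbf e$, and states $(v,\mathrm{in},\mathbf e)$ and $(v,\mathrm{out},\mathbf e)$. It has the following arcs:

- weight 1 from the source to each $(v,\mathrm{in},\mathbf 0)$;
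- weight $a_{uv}$ from $(u,\mathrm{out},\mathbf e)$ to $(v,\mathrm{in},\mathbf e)$;
- weight 1 from $(v,\mathrm{out},\mathbf e)$ to the sink $\mathbf e$.

The remaining arcs lead from the in-states of $v$ to its out-states, and form the *gadget* of $v$. If $v$ is *off*, there are none. Otherwise $v$ has a depth $j\le L$, and its gadget is built from numbers $d_0,\dots,d_j\in[0,1]$ by this rule:

> Choose a colour and increase its counter by one, unless it would exceed $q$, in which case the choice is forbidden. Then pay the weight $\prod_{i\le j}d_i^{e_i}$ and reset $e_0,\dots,e_j$ to zero.

Here $0^0=1$, and the weights of parallel arcs are added. Let $\mathbf B$ be the weight matrix of the network. Its order is $\tilde O(n)$, and changing one gadget or one $a_{uv}$ changes $\tilde O(1)$ of its entries.

*The promise.* Call a network *safe* if its gadgets are built from common multiples $d_0,\dots,d_L\ge0$ of $\varepsilon$ whose sum $w$ is at most $\min(1,r(X)-\varepsilon)$, where $X$ is the set of nodes that are off.

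A path between two given states follows a coloured walk avoiding $X$, possibly empty, and at most two further arcs of weight at most $2^b$. Payments for its initial counters are at most 1. At most $(L+2)q$ positions of the walk are left unpaid at the end. Put $\eta=\varepsilon/(2L+4)$ and $d_{L+1}=0$, and give colour $i$ the weight $d_i+\eta$ at every position. This shows that the total weight of these paths is at most
$$4^b\,\eta^{-(L+2)q}\bigl(1+f_X(w+\varepsilon/2)\bigr)=2^{\tilde O(1)},$$
by (2). Hence $\sum_m\mathbf B^m$ converges. The entries of $\mathbf B$ are multiples of $\varepsilon^{(L+1)q}$, so a safe network meets the promise of Inv for some $\beta=\tilde O(1)$.

To pass between two safe networks, we perform all decreases of entries before all increases. Every intermediate matrix is then dominated by a safe one, and also meets the promise.

*Splitting the digits.* Given a probe $(X,w)$ and $1\le i\le\ell$, let $h_i$ be the largest power of two not exceeding $c_i-w+\varepsilon$, and put $w_i=h_i\lfloor w/h_i\rfloor$. Set $w_0=0$ and $w_{\ell+1}=w$. The $h_i$ are nonincreasing, so the $w_i$ are nondecreasing. Define
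$$d_i=w_{i+1}-w_i\quad(0\le i\le\ell),\qquad d_i=0\quad(\ell<i\le L).$$
These numbers sum to $w$. Since $w$, $w_i$ and $h_i$ are multiples of $\varepsilon$,
$$d_i\le w-w_i\le h_i-\varepsilon\le c_i-w\qquad(1\le i\le\ell).\tag{4}$$
Also $c_i-3h_i<w_i\le c_i$. Thus
$$w_i=h_i(\lfloor c_i/h_i\rfloor-j_i)\quad\text{for some }j_i\in\{0,1,2\}.\tag{5}$$
The *label* $(h_i,j_i)$ takes $O(b)$ values, because $\varepsilon\le h_i\le1$.

*The instances.* Keep one network for each sequence of $L$ labels. In each network, define $w_1,\dots,w_\ell$ by (5), and let $\ell'\le\ell$ be the largest index for which $0=w_0\le w_1\le\dots\le w_{\ell'}$. When no probe is open, the nodes of $S_{\ell'}$ are off. A node of $S_j\setminus S_{j+1}$ with $j<\ell'$ has depth $j$ and uses $d_i=w_{i+1}-w_i$ for $i\le j$. This network is safe by (3), since $w_{\ell'}\le c_{\ell'}$.

The gadget of a node of $S_j\setminus S_{j+1}$ depends only on $j$, the labels and $c_1,\dots,c_{j+1}$. This gives the costs of operations 1 and 2. For operation 3, switch $u$ off in every network and then change $a_{uv}$. Condition (3) persists, because row $u$ is absent from every $\mathbf A_{S_i}$.

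To open $(X,w)$, choose a network whose first $\ell$ labels are those of $w$. In it, switch on the nodes of $S_\ell\setminus X$ with depth $\ell$, using $d_\ell=w-w_\ell$. The result is safe. Changing one element of $X$ changes one gadget, and closing the probe switches $S_\ell$ off again.

*Reading values.* Let $j\in\{0,p\}$. For each $\mathbf e$ with $e_{L+1}=j$, query the entry of $(\mathbf I-\mathbf B)^{-1}$ from the source to the sink $\mathbf e$. Multiply it by the outstanding payment $\prod_{i\le L}d_i^{e_i}$, and add the results. Without the cap $q$, the sum would be exactly
$$\sum_{\gamma\text{ avoids }X}a(\gamma)\binom{|\gamma|}{j}w^{|\gamma|-j}.$$
This gives $f_X(w)$ and $\Phi_X(w)$. Starting from $(v,\mathrm{in},\mathbf 0)$ gives $x_v(w)$.

A coloured walk of positive weight is lost to the cap only if, for some $1\le i\le\ell$, it has a stretch outside $S_i$ with at least $q$ positions of colour $i$. Split such a walk into a prefix, this stretch and a suffix. Give colour $L+1$ the weight $\varepsilon/2$, at the price of a factor $(2/\varepsilon)^p$. Within the stretch, double the weight of colour $i$, gaining a factor $2^{-q}$. By (2)–(4), both $f_X(w+\varepsilon/2)$ and $f_{S_i}(w+d_i+\varepsilon/2)$ are at most $F=2\Gamma/\varepsilon$. The loss is therefore at most
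$$L\,(2/\varepsilon)^p\,(1+2^bF)^2\,F\,2^{-q}.$$
A suitable $q=O(b^2)$ makes this less than $\varepsilon^22^{-p-1}$. Enlarging $\beta$ does the same for the total error of the queries. ∎

### 3.2. Choosing the next level

For a hierarchy of height $\ell$ and an integer $0\le K\le n$, let
$$r_K=\max\{r(Z):Z\subseteq S_\ell,\ |Z|\le K\}.$$
Note that $r_K\ge r$.

**Lemma 3.** *There is a procedure* Raise$(K)$ *of cost $\tilde O(|S_\ell|+1)$ that returns a probe $(X,w)$ and a number $D$ with*
$$|X|=O(b^3K),\qquad w\ge\min(c_\ell,\,r_K-16\varepsilon),\qquad D\le r(X)-w\le2D.\tag{6}$$

**Proof.** At every probe,
$$2^{-p-1}\le\Phi_X(w)\le\Gamma^3\varepsilon^{-p-1}.\tag{7}$$
Thus Lemma 2 evaluates $\Phi_X(w)$ with relative error at most $2\varepsilon^2$. By (2), $\Phi_X(w)^{-1/(p+1)}$ is within a factor $2^{0.1}$ of $r(X)-w$. Three quarters of this number, computed to within one percent, is a valid $D$.

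Start from $X=\emptyset$ and $w=0$, and perform $200b$ rounds of the following two steps.

1. If $K>0$, scan the nodes $v\in S_\ell\setminus X$. Add $v$ to $X$ whenever the computed ratio $\Phi_{X\cup\{v\}}(w)/\Phi_X(w)$ is at most $1-1/(8K)$. Repeat until a scan ends with at least $0.4$ times the computed value with which it began.
2. Compute $D$. If $D\ge4\varepsilon$, replace $w$ by $\min(c_\ell,\,w+\varepsilon\lfloor D/(2\varepsilon)\rfloor)$.

At the end, compute $D$ again and close the probe. Step 2 increases $w$ by at most $D/2$, so $(X,w)$ always remains a probe.

Within a round, each added node multiplies $\Phi_X$ by at most $1-1/(12K)$, and each scan except the last at least halves it. By (7), a round has $O(b^2)$ scans and adds $O(b^2K)$ nodes. This proves the bounds on the size and the cost.

Consider the end of step 1, and let $\Phi^0$ be the value at the start of its last scan. Then $\Phi_X\ge\Phi^0/3$. The difference $\Phi_X-\Phi_{X\cup\{v\}}$ is the contribution to (1) of the walks that avoid $X$ and meet $v$, so it decreases as $X$ grows. Every $v\in S_\ell\setminus X$ was rejected in the last scan, so its difference is at most $\Phi^0/(6K)$. Hence, for $Z\subseteq S_\ell$ with $|Z|\le K$,
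$$\Phi_{X\cup Z}\ge\Phi_X-\Phi^0/6\ge\Phi_X/2.$$
Since $2\Gamma^6\le2^{p+1}$, (2) gives $r(X\cup Z)-w\le2(r(X)-w)$. Therefore $r_K-w\le4D$. This inequality also holds when $K=0$.

If some round has $D<4\varepsilon$, then $w\ge r_K-16\varepsilon$ from then on. If $w$ reaches $c_\ell$, it stays there. Otherwise every round increases $w$ by at least $D/4\ge(r_K-w)/16$, and finally $r_K-w\le2(15/16)^{200b}\le\varepsilon$. ∎

### 3.3. An exchange lemma

Raise can only afford to search inside $S_\ell$, while future updates may occur anywhere. The next lemma shows that a small subset of $S_\ell$ achieves a definite fraction of the effect of any small set.

**Lemma 4.** *Let $S,Y\subseteq[n]$ satisfy $|S|\le m$ and $|Y|\le k$, where $1\le k\le m$. Suppose that $r<r^*\le\min(1,r(S),r(Y))$. Then some $Z\subseteq S$ with $|Z|\le3bk$ satisfies*
$$\ln\frac{r(Z)}{r}\ \ge\ \frac{k}{512\,b\,m}\,\ln\frac{r^*}{r}.$$

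**Proof.** Consider the Markov chain with transition probabilities
$$P_{uv}=r\,a_{uv}\,\mathrm{PE}_v/\mathrm{PE}_u.\tag{8}$$
Started at $u\notin X$, it avoids $X$ up to time $h$ with probability $r^h\sum_v(\mathbf A_X^h)_{uv}\mathrm{PE}_v/\mathrm{PE}_u$. By Lemma 1(i), this probability is within a factor $\Gamma$ of $(r/r(X))^h$.

Put $\lambda=\ln(r^*/r)\le\ln\Gamma$ and $h=\lceil\ln(4\Gamma)/\lambda\rceil\le4b/\lambda$. From any starting node, the chain meets $Y$ by time $h$ with probability at least $3/4$. The same holds for $S$.

For $y\in Y$, let $\pi_y(v)$ be the probability that the chain started at $y$ first meets $S$ at $v$, and does so by time $h$. Thus $3/4\le\pi_y(S)\le1$. Put $\alpha=k/m$. We construct $Z$ with $\pi_y(Z)\ge\alpha/32$ for every $y\in Y$.

If $\pi_y(v)\ge\alpha/32$ for some $v$, put one such $v$ into $Z$. This uses at most $k$ nodes. For any other $y$, let $W$ contain each node of $S$ independently with probability $\alpha$. Then $\pi_y(W)$ has mean at least $3\alpha/4$ and variance at most $\alpha^2/32$. By Chebyshev's inequality, $\pi_y(W)<\alpha/4$ with probability at most $1/8$.

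Take the union of $b$ independent copies of $W$. It fails for some such $y$ with probability at most $n8^{-b}<1/2$. It has more than $2bk$ nodes with probability at most $1/2$. Adding to $Z$ an outcome that has neither defect completes the construction.

By the strong Markov property, from any start the chain meets $Z$ by time $2h$ with probability at least $\alpha/64$. It therefore avoids $Z$ up to time $2hj$ with probability at most $e^{-j\alpha/64}$. If $Z\ne[n]$, compare this with the lower bound $\Gamma^{-1}(r/r(Z))^{2hj}$ and let $j\to\infty$. We obtain
$$\ln\frac{r(Z)}r\ge\frac{\alpha}{128h}\ge\frac{\alpha\lambda}{512b}.$$
If $Z=[n]$, the claim is immediate. ∎

### 3.4. The algorithm

Put
$$R=\lceil n^{1/L}\rceil,\qquad k_i=R^{L-i},\qquad K_i=\min(n,3bk_i),\qquad s_i=2^{i+5}\varepsilon .$$
We use two subroutines.

To *rebuild level $i$*, run Raise$(K_i)$ at height $i-1$ and append its output $(X,w)$ as $(S_i,c_i)$. The definition of a probe guarantees that the result is a hierarchy.

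To *test level $i$*, cut the hierarchy to height $i$ and run Raise$(0)$, which returns $X=\emptyset$. The test passes if $D\le s_i$. By (6),
$$\text{pass}\ \Rightarrow\ r\le c_i+2s_i,\qquad\qquad\text{fail}\ \Rightarrow\ r>c_i+s_i.\tag{9}$$
For the second implication, note that $r-w>s_i>16\varepsilon$ forces $w=c_i$. Level 0 always passes, since $r\le1=c_0$.

The update at time $\tau\ge1$, which changes $a_{uv}$, is handled as follows.

1. Close the open probe. Insert $u$ into every $S_i$ and change $a_{uv}$.
2. Let $j\ge1$ be the least index such that $k_j$ divides $\tau$. Test the levels $j-1,j-2,\dots$ until one passes, and call it $\ell$.
3. Rebuild the levels $\ell+1,\dots,L$ in this order.
4. Run Raise$(0)$ at height $L$, and open the probe $(\emptyset,w)$ that it returns.

At time 0, start from height 0 and perform steps 3 and 4 with $\ell=0$. A score query returns $1/w$ for $\rho(\mathbf A)$, and the computed value of $x_v(w)/f_\emptyset(w)$ for $\mathrm{PE}_v$.

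**Correctness.** Since $\ell<L$, (9) gives $c_\ell\ge r-s_L$. Applying (6) at each later level and in step 4, we get $r-s_L\le w<r$. Now $2^{7b}s_L\le2^{-2b-5}$, so Lemma 1(iii) gives the required precision for $\mathrm{PE}_v$. The error in Lemma 2 is negligible because $x_v(w)\ge w\ge1/(2\Gamma)$. The relative error of $1/w$ is $(r-w)/w\le2\Gamma s_L<2^{-b}$.

### 3.5. The amortized cost

Level $i\ge1$ is rebuilt at least once every $k_i$ updates. By (6), $|S_i|=O(b^4k_i)$ at all times, and this also holds for $i=0$.

An *epoch* of level $i$ begins at every multiple of $k_i$, including 0, and whenever level $i-1$ is rebuilt. Level $i$ is rebuilt at the start of each of its epochs.

**Lemma 5.** *Level $i$ is rebuilt $O(b^6R)$ times in each of its epochs.*

**Proof.** The value $c=c_{i-1}$ is fixed during the epoch. Let $Y$ be the set of rows changed in the epoch after its start. Then $|Y|\le k_i$, and $r(Y)$ is also fixed during the epoch. Put $r^*=\min(c,r(Y))$, and let $r^{(\tau)}$ be the value of $r$ at time $\tau$.

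Let $\tau<\tau'$ be consecutive times in the epoch at which level $i$ is rebuilt. Let $c_i$ be the value chosen at time $\tau$, and let $\bar r$ be the value of $r_{K_i}$ in that call of Raise. At time $\tau'$, level $i$ failed and level $i-1$ passed. By (9),
$$c_i+s_i<r^{(\tau')}\le c+s_i .$$
Thus $c_i<c$, and (6) gives $c_i\ge\bar r-16\varepsilon$. Since also $r^{(\tau')}\le r(Y)$, we have
$$r^{(\tau)}+s_i/2\ \le\ \bar r+s_i/2\ \le\ r^{(\tau')}\ \le\ r^*+s_i.\tag{10}$$

If $r^{(\tau)}<r^*$, apply Lemma 4 at time $\tau$ with $S=S_{i-1}$, $k=k_i$ and $m=O(b^4Rk_i)$. Its hypothesis on $S$ follows from (3). Together with (10), it gives
$$\ln\frac{r^*}{r^{(\tau')}}\le(1-\theta)\ln\frac{r^*}{r^{(\tau)}},\qquad \theta=\Omega\!\left(\frac1{b^5R}\right).$$
The logarithm is initially at most $\ln\Gamma$. So after $O(b/\theta)$ rebuilds we have $r^{(\tau)}\ge r^*-\varepsilon$. By (10), at most three more rebuilds can follow. ∎

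**Proof of Theorem 1(a).** Let $n_i$ count the rebuilds of level $i$ up to time $t$, with $n_0=1$. Level $i$ has at most $n_{i-1}+t/k_i$ epochs. Since $Rk_i=k_{i-1}$, Lemma 5 gives
$$n_ik_i\le O(b^6)\,(n_{i-1}k_{i-1}+Rt).$$
As $k_0=O(n)$ and $L$ is fixed, it follows that $n_ik_i=\tilde O(n+Rt)$ for every $i$.

A rebuild of level $i$ costs $\tilde O(k_{i-1})=\tilde O(Rk_i)$. A test of level $i-1$ costs the same, and is followed by a rebuild of level $i$ in the same update. Steps 1 and 4 cost $\tilde O(1)$, because $k_L=1$. The total cost is
$$\tilde O(Rn+R^2t)=\tilde O((n+t)n^\delta).$$
Writing down the initial networks takes $\tilde O(n^2)$ time. All other work is bookkeeping and arithmetic on $\tilde O(1)$-bit numbers, within a factor $\tilde O(1)$ of the cost. ∎

## 4. From comparisons back to the inverse

**Proof of Theorem 1(b).** We may assume $\beta\ge2$. Extend $\mathbf B$ to a matrix $\mathbf C$ by two nodes $s$ and $u$. To find the $(i,j)$ entry of $(\mathbf I-\mathbf B)^{-1}$, set
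$$c_{ss}=c_{js}=1,\qquad c_{us}=\zeta,$$
and let the other new entries be zero. Here $\zeta\in[0,2^\beta]$ is a multiple of $\eta=2^{-20\beta}$.

We maintain $\eta^{-1}\mathbf C+\mathbf J$, where $\mathbf J$ is the all-ones matrix. Since $\mathbf B\le(\mathbf I-\mathbf B)^{-1}$ entrywise, this is an instance of Rank$(N+2,22\beta)$. Changing an entry of $\mathbf B$, or $j$, or $\zeta$ takes $O(1)$ updates.

Let $\mathbf C'$ be $\mathbf C$ without row and column $s$, and put $\mathbf H=(\mathbf I-\mathbf C')^{-1}\ge0$. Let $\mathbf g$ be column $s$ of $\mathbf C$ without its diagonal entry. Then $(\mathbf{Hg})_i$ is the desired entry and $(\mathbf{Hg})_u=\zeta$. The sum of all entries of $\mathbf H$, and also $1+\|\mathbf{Hg}\|_1$, are at most $\Lambda=2^{3\beta+1}$.

Scale the **PE** of $\mathbf C+\eta\mathbf J$ to have value 1 at $s$. Let $\mathbf y$ be the rest of it, and put $\sigma=1+\|\mathbf y\|_1$. Row $s$ shows that the eigenvalue is $1+\eta\sigma$. The other rows then give
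$$\mathbf y=\mathbf{Hg}+\eta\sigma\,\mathbf H(\mathbf 1-\mathbf y).$$
Hence $\sigma\le\Lambda+\eta\sigma\Lambda$, so $\sigma\le2\Lambda$. It follows that $\|\mathbf y-\mathbf{Hg}\|_\infty\le\eta\sigma^2\Lambda\le2^{5-11\beta}$.

The tolerance of a comparison adds an error of at most $2^{-22\beta}\sigma$. Comparing $i$ with $u$ therefore certifies that the desired entry is at least $\zeta-2^{-\beta-1}$, or that it is at most $\zeta+2^{-\beta-1}$. Bisection on $\zeta$ finds the entry to within $2^{-\beta}$ in $2\beta+2$ steps. ∎

## 5. Implementation and extensions

We use the following result of Anand, van den Brand, Ghadiri and Zhang [8], a finite-precision form of [6,7]. Let a matrix of order $N$ undergo entry updates while it and its inverse keep Frobenius norm at most $\kappa$. Then entries of the inverse can be returned with additive error $\epsilon$, after $O(N^{2.373})$ preprocessing, with either of these costs:

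- $O(N^{1.407})$ per update and per query;
- $O(N^{1.529})$ per update and $O(N^{0.529})$ per query.

These bounds count bit operations and omit factors polynomial in $\log(N\kappa/\epsilon)$. They apply to Inv with $\kappa=2^{O(\beta)}$.

**Corollary 1.** *Rank$(n,b)$ can be solved in either of the following ways.*

*(a) Initialization and $t$ updates take $(n+t)\,n^{1.41}\mathrm{poly}(b)$ time. A score query or a comparison takes $n^{1.41}\mathrm{poly}(b)$ time.*

*(b) Initialization and $t$ updates take $(n+t)\,n^{1.53}\mathrm{poly}(b)$ time. After each update, all scores are available with relative error $2^{-b}$, in sorted order. Up to that precision, a comparison takes $O(1)$ time, ranking $\nu$ nodes takes $O(\nu\log\nu)$, and top $k$ selection takes $O(k)$.*

**Proof.** Apply Theorem 1(a) with $\delta=0.001$ and with $b+2$ in place of $b$. For (a), use the first data structure. For (b), use the second, and after each update query all $n$ scores, sort them and store the position of each node. ∎

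Zero entries are handled by a small perturbation.

**Corollary 2** (see proof in Appendix). *Let $\mathbf A$ have integer entries in $[0,2^b]$. The bounds of Theorem 1(a) and Corollary 1 still hold, with the following guarantees.*

*(a) Whenever $\mathbf A$ is irreducible and, in each of its left and right* **PE***s, any two elements are within a factor $2^b$, the scores have relative error at most $2^{-b}$.*

*(b) Whenever $\mathbf A$ is symmetric and its two largest eigenvalues differ by at least $2^{-b}$, the scores have additive error at most $2^{-b}$.*

These conditions are needed only at the time of a query. The element ratios in (a) are the condition numbers that also enter the static algorithm of [5]. Case (b) is the setting of [4], with its assumption of an unrepeated largest eigenvalue made quantitative.

## 6. Conclusion

For positive matrices under entry updates, comparing two elements of **PE**, computing an element of **PE**, and maintaining the inverse of a well-conditioned M-matrix have the same amortized complexity, up to factors $n^\delta\mathrm{poly}(b)$. Any faster dynamic inverse that works in finite precision therefore gives faster spectral ranking of directed graphs. For recent progress in exact arithmetic, see [15].

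The result is asymptotic: for small $\delta$, the polynomial in $b$ has large degree. Corollary 1(a) improves on recomputation only for graphs with more than about $n^{1.41}$ edges, and scores closer than the chosen precision are not separated. We leave open whether the reduction can be made worst-case per update.

## Appendix

**Proof of Lemma 1.** (i) The spectral radius of a nonnegative matrix does not increase on passing to a principal submatrix. It lies between the smallest and largest row sums, hence in $[1,\Gamma]$. If $\mathbf y$ is the positive eigenvector of $\mathbf A_X$, then every $\rho(\mathbf A_X)y_u$ lies between $\|\mathbf y\|_1$ and $2^b\|\mathbf y\|_1$. So we may scale $\mathbf y$ to satisfy $\mathbf 1\le\mathbf y\le2^b\mathbf 1$. Applying $\mathbf A_X^m$ gives the bound on row sums.

(ii) The case $X=[n]$ is immediate. Otherwise, by (i), the walks with $m$ positions that avoid $X$ have total weight between $2^{-b}r(X)^{1-m}$ and $\Gamma r(X)^{1-m}$. Now use $\Gamma^{-1}\le r(X)\le1$ and the identities
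$$\sum_{m\ge1}r(X)^{1-m}w^m=\frac{w\,r(X)}{r(X)-w},\qquad \sum_{m\ge p}\binom mp r(X)^{1-m}w^{m-p}=\frac{r(X)^2}{(r(X)-w)^{p+1}}.$$
The first term of (1) contributes at most 1 to the product in (2).

(iii) Put $y_v=x_v(w)/\mathrm{PE}_v$. With $\mathbf P$ as in (8), the equation $\mathbf x=w\mathbf 1+w\mathbf{Ax}$ becomes
$$y_v=w/\mathrm{PE}_v+(w/r)(\mathbf{Py})_v .$$
All entries of $\mathbf P$ are at least $2^{-3b}$, so $\mathbf P$ contracts the difference between the largest and smallest elements of a vector by a factor $1-2^{-3b}$. Since $1\le1/\mathrm{PE}_v\le\Gamma$, we obtain
$$\max\mathbf y-\min\mathbf y\le2^{5b}w,\qquad\min\mathbf y\ge\frac{wr}{r-w}.$$
Thus $\max\mathbf y/\min\mathbf y\le1+2^{7b}(r-w)$. The claim follows because $f_\emptyset(w)=\sum_v\mathrm{PE}_v\,y_v$ is an average of the $y_v$. ∎

**Proof of Corollary 2.** Put $\eta=2^{-20b}$ and maintain $\eta^{-1}\mathbf A+\mathbf J$ as an instance of Rank$(n,22b)$. Let $\rho,\mathbf x$ and $\rho',\mathbf x'$ be the principal eigenpairs of $\mathbf A$ and $\mathbf A+\eta\mathbf J$, with both vectors of sum one. It suffices to show that they are close.

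(a) Here $1\le\rho\le\Gamma$. Let $\mathbf z$ be the left **PE** of $\mathbf A$ with sum one. All elements of $\mathbf x$ and $\mathbf z$ are at least $1/\Gamma$. Multiplying $\rho'\mathbf x'=\mathbf{Ax}'+\eta\mathbf 1$ by $\mathbf z^T$ gives $0\le\rho'-\rho\le\eta\Gamma$.

Put $y_v=x'_v/x_v\le\Gamma$ and define $\mathbf P$ by (8). The same equation gives $\|\mathbf y-\mathbf{Py}\|_\infty\le2\eta\Gamma^2$. The stationary distribution $\pi_v\propto z_vx_v$ and the nonzero entries of $\mathbf P$ are all at least $\Gamma^{-2}$. By stationarity,
$$\sum_{u,v}\pi_uP_{uv}(y_u-y_v)^2=2\sum_u\pi_uy_u(\mathbf y-\mathbf{Py})_u\le4\eta\Gamma^3 .$$
So $|y_u-y_v|\le2\sqrt{\eta\Gamma^7}$ on every edge. The graph is strongly connected and $\sum_vx_vy_v=1$. Hence $|y_v-1|\le2n\sqrt{\eta\Gamma^7}\le2^{1-2b}$ for all $v$.

(b) The perturbation has spectral norm $\eta n\le2^{-19b}$, which also bounds $|\rho'-\rho|$. By the Davis–Kahan theorem [16], the unit principal eigenvectors differ by at most a constant times this norm divided by the eigenvalue gap, that is, by $O(2^{-18b})$. Both vectors are nonnegative, so rescaling them to sum one loses a factor of at most $O(\sqrt n)$. ∎
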